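# Corrected phase-type approximations of heavy-tailed queueing networks in a Markovian environment

Claude

*Autonomous unpublished manuscript*

## Abstract

Phase-type models of queueing networks miss the effect of rare heavy-tailed service times, while tail asymptotics say nothing about moderate levels. We consider stable networks with Markovian arrivals in which a service time is heavy-tailed with probability of order $\epsilon$ and of phase type otherwise. For monotone-separable networks that depend monotonically and non-expansively on their service times, we prove that one correction to the phase-type model gives the tail of the workload (the time to empty) with relative error $O(\epsilon)$, uniformly over all levels. The heavy-tailed component needs only a subexponential stationary-excess distribution.

For the waiting time at a station of a generalized Jackson network with multi-server stations, the traffic equations determine the number $k$ of corrections that is needed. If $k$ is finite, the network is non-critical, and the heavy tail is regularly varying with tail index $\alpha>k+1$, then the relative error is $O(\epsilon\log(1/\epsilon))$ at all levels and $O(\epsilon)$ on average over every dyadic range of levels. For $k=1$ and Pareto-type tails with $1<\alpha<2$, the averaged error is $O(\epsilon^{\alpha-1})$, and a critical tandem queue attains this rate.

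## 1. Introduction

Estimating the probability of a long delay is a basic task in the analysis of queueing networks. In this paper, we study networks that are fed by a Markovian Arrival Process (MAP) and in which a small fraction of the service times is heavy-tailed. We look for approximations whose relative error is small at all levels at once.

Two tools are classical. With phase-type service times, the usual network models become Markov chains, but their delays have exponentially bounded tails. Heavy-tailed asymptotics have the right decay, but they describe only the limit of infinitely high levels.

Vatamidou, Adan, Vlasiou and Zwart [17, 18] proposed to combine the two. They write the service time distribution as a mixture with a heavy-tailed component of weight $\epsilon$, expand the workload distribution around the phase-type model, and keep the term of order $\epsilon$. For Poisson arrivals and one server, the error of this *corrected phase-type approximation* can be analyzed with the Pollaczek–Khinchine formula [17]; see [1, 15] for later developments in risk theory. For the MAP/G/1 queue, [18] computes the correction from the roots of a determinant and announces, without proof, a relative error $O(\epsilon)$ at the tail. For networks, such transform formulas are in general not available.

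We show that the accuracy of the method does not depend on them. Our first result concerns the workload of stable monotone-separable networks that satisfy two natural conditions on their service times. This class contains generalized Jackson networks with multi-server stations, fork–join queues, and tandem lines with blocking. If the stationary-excess distribution of the heavy-tailed component is subexponential, then one correction gives relative error $O(\epsilon)$ uniformly in the level. The statement announced in [18] is a special case.

Our second result concerns the waiting time at one station of a generalized Jackson network. Here one correction may not suffice. Several servers may have to be blocked, and a station can be flooded by backlogs that were built up elsewhere. We compute the required order $k$ from the traffic equations. Suppose that $k$ is finite, the network is non-critical, and the tail is regularly varying with tail index $\alpha>k+1$. Then order $k$ has uniform relative error $O(\epsilon\log(1/\epsilon))$, while every lower order misses the tail completely. We also show that the rate $O(\epsilon)$ can fail for waiting times in a critical network with infinite variance.

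We now briefly explain the method. Changing one service time by $y$ moves every delay by at most $y$. It therefore affects a tail probability only through customers whose delay is close to the level, and we bound the number of these customers. For higher orders, we add the heavy-tailed service times in order of size. The remainder then involves a network in which all but $k-1$ of them are bounded by the $k$th largest, and such a network obeys exponential estimates.

The most closely related work on networks is that of Baccelli and Foss [2, 3, 4]. We use their framework and their single-server upper bound. They obtain the order of the workload tail, and exact asymptotics for tandem queues. Generalized Jackson networks are treated in [5, 14]. The need for several big jumps is known for multi-server queues [12] and for fluid networks on a finite horizon [9]. These results let the level tend to infinity for a fixed model. Our expansion is a discrete form of the factorial moment expansion of Błaszczyszyn [8]; see [6] for expansions of networks in the arrival rate. Our flow estimates adapt ideas from network calculus [11] and fluid networks [10].

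In Section 2, we introduce the model and construct the approximations. Section 3 contains the error bounds, and Section 4 concludes. Auxiliary results are in Appendix A and the main proofs in Appendix B. A running example illustrates the definitions.

## 2. Presentation of the model

Customers $n\in\mathbb Z$ arrive at the epochs $T_n$ of an irreducible MAP with rate $\lambda$. We use the Palm version, with $T_0=0$, and write $J_n$ for the phase just after $T_n$.

The customers have i.i.d. *types*, independent of the MAP. A type specifies a finite list of *tasks*, the station $j\in\{1,\dots,d\}$ of each task, and which tasks are *exposed*. The number of tasks has a finite exponential moment, and exposed tasks occur with positive probability.

A task $v$ at station $j$ has a *base time* $B_v$ with phase-type distribution $F_{p,j}$. An exposed task also has a time $C_v$ with distribution $F_h$ and finite mean $\mathbb EC$. With probability $\epsilon$ it is *heavy*, and then $C_v$ replaces $B_v$. Given the types, all these choices are independent of each other and of the MAP, and all times are positive. An exposed task thus has service time distribution

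$$G_{j,\epsilon}=(1-\epsilon)F_{p,j}+\epsilon F_h .$$

We write $\mathcal H$ for the set of heavy tasks and $\bar F_e(t)=\int_t^\infty\bar F_h(x)\,dx/\mathbb EC$ for the stationary-excess tail. The MAP, the types and the base times form the *base input*.

Let $X_{[m,n]}$ be the time of the last activity when the network starts empty and receives only the customers $m,\dots,n$. It is a function of their arrival epochs, types and service times. We assume the following for all values of these arguments.

- **(N1)** $X_{[m,n]}\ge T_n$. It is non-decreasing in the arrival epochs, and shifting all of them shifts it by the same amount.
- **(N2)** If $m\le l<n$ and $X_{[m,l]}\le T_{l+1}$, then $X_{[m,n]}=X_{[l+1,n]}$.
- **(N3)** Increasing one service time by $y$ increases $X_{[m,n]}$ by an amount in $[0,y]$.
- **(N4)** For $m\le l\le n$, $X_{[m,n]}-T_l$ is at least each service time of customer $l$. Moreover, $X_{[n,n]}-T_n$ is at most the sum of the service times of customer $n$.

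Conditions (N1) and (N2) define the monotone-separable class [3]. Let $\sigma_{[m,n]}$ be the value of $X_{[m,n]}$ with base times when all customers arrive at time $0$. We assume the stability condition

$$\lambda\lim_{n\to\infty}\mathbb E\sigma_{[1,n]}/n<1. \tag{1}$$

The *workload* is $Z_n=\lim_{m\to-\infty}X_{[m,n]}-T_n$, where the limit is increasing [4, Lemma 1]. It is the time needed to empty the network if arrivals stop after customer $n$. In a line of single servers, it is the end-to-end delay.

### 2.1 Preliminaries on generalized Jackson networks

In a generalized Jackson network, station $j$ has $s_j$ servers and works in FIFO order. Its base times have mean $1/\mu_j$, and each visit to it is exposed independently with probability $q_j\in[0,1]$. An arriving customer joins station $j$ with probability $p_{0j}$ and then moves according to a matrix $P=(p_{lj})$ with spectral radius less than one.

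For a set $U$ of stations and a vector $\kappa\ge0$ of capacities, let $a(U,\kappa)$ solve the traffic equations (cf. [16])

$$a_j=\lambda p_{0j}+\sum_{l\in U}\kappa_lp_{lj}+\sum_{l\notin U}\min(a_l,\kappa_l)p_{lj}. \tag{2}$$

These are the arrival rates when the stations in $U$ have a backlog. Since $P^n\to0$, iteration shows that the solution is unique and non-decreasing in $U$. We write $a(U)$ when $\kappa_l=s_l\mu_l$ for all $l$, and we assume that $0<a_j(\emptyset)<s_j\mu_j$ for all $j$.

Following [2], we take as the type of a customer a route drawn from the routing chain, with one task for each visit. Each task is appended to the *list* of its station, together with its routing instruction. The $r$th service to start at a station takes the $r$th service time in the list, and the $r$th departure follows the $r$th instruction. The lists are independent i.i.d. sequences, so this is the usual network in distribution. To the $r$th task $w$ of a list we attach the waiting time $W_w$ of the $r$th arrival at that station.

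**Proposition 2.1.** *A generalized Jackson network satisfies (N1)–(N4) and (1). Changing one service time by $y$ changes each waiting time by at most $y$.*

*Proof.* See Appendix B.

***Running example.*** Customers arrive at rate $1$ and join station 1 or 2 with equal probabilities. They then visit station 3 and leave. All stations have one server, with $\mu_1=\mu_2=1$ and $\mu_3>1$. We take $q_1=q_2=1$ and $q_3=0$, so station 3 never has a heavy task. ∎

### 2.2 Construction of the corrected phase-type approximations

For a set $S$ of exposed tasks, let $Z_n(S)$ and $W_w(S)$ refer to the network in which exactly the tasks in $S$ use $C_v$. We consider the functionals

$$f_t(S)=\mathbf 1\{Z_0(S)>t\}\qquad\text{and}\qquad f_t(S)=\frac{\lambda}{a_i(\emptyset)}\sum_w\mathbf 1\{W_w(S)>t\},$$

where $w$ runs over the tasks of customer $0$ at station $i$. Put $\varphi_\epsilon(t)=\mathbb Ef_t(\mathcal H)$. In the first case, this is the tail of the workload. In the second, it is the long-run fraction of visits to station $i$ that wait longer than $t$.

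For a finite set $I$ of exposed tasks, let

$$\Delta_If_t(S)=\sum_{I'\subset I}(-1)^{|I\setminus I'|}f_t(S\cup I').$$

**Approximation 1.** The *corrected replace approximation of order $k$* is

$$\widehat\varphi_{k,\epsilon}(t)=\sum_{j=0}^k\epsilon^j\Theta_j(t),\qquad\text{where}\quad\Theta_j(t)=\mathbb E\sum_{|I|=j}\Delta_If_t(\emptyset).$$

Its relative error is $\mathcal R_{k,\epsilon}(t)=\widehat\varphi_{k,\epsilon}(t)/\varphi_\epsilon(t)-1$.

The term $\Theta_0$ is the phase-type approximation. The term $\Theta_j$ does not depend on $\epsilon$, and it involves only the phase-type network with at most $j$ service times replaced. Our proofs show that the sums we use converge absolutely.

## 3. Corrected replace approximation

From now on, $K$, $c$ and $\epsilon_0$ are positive constants that may change from line to line. They depend on the model, including $F_h$, but not on $t$ or $\epsilon$. All statements are for $0<\epsilon\le\epsilon_0$.

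### 3.1 Workload of the network

**Theorem 3.1.** *Consider the workload of a network that satisfies (N1)–(N4) and (1). Then $\sup_t|\widehat\varphi_{1,\epsilon}(t)-\varphi_\epsilon(t)|\le K\epsilon^2$. If $F_e$ is subexponential, then for all $t\ge0$,*

$$|\widehat\varphi_{1,\epsilon}(t)-\varphi_\epsilon(t)|\le K\epsilon^2\bar F_e(t)\qquad\text{and}\qquad\varphi_\epsilon(t)\ge c\,\epsilon\bar F_e(t).$$

*Consequently, $\sup_{t\ge0}|\mathcal R_{1,\epsilon}(t)|\le K\epsilon$.*

*Proof.* See Appendix B.

The theorem covers Pareto tails with finite mean, lognormal tails, and Weibull tails of any shape less than one.

**Remark 1.** The proof is unchanged if we intersect with $\{J_0=j\}$, for any phase $j$ of positive probability. Given $J_0$, the future of the MAP is independent of $Z_0$. Integrating over this future gives the same bounds for the workload just before an arrival or at an arbitrary time, jointly with the phase. For one server, the correction is then the derivative at $\epsilon=0$ computed in [18], so the statement announced there follows. The order $\epsilon$ cannot be improved in general, as the M/G/1 tail constants in [17] show.

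### 3.2 Waiting time at a station

Let $m\in\mathbb Z_+^d$, with $m_j=0$ whenever $q_j=0$. We think of $m_j$ as the number of servers at station $j$ that are blocked by long tasks. We say that $m$ *reaches* station $i$ if there are distinct stations $j_1,\dots,j_r=i$ such that

$$a_{j_n}(\{j_1,\dots,j_{n-1}\})>(s_{j_n}-m_{j_n})\mu_{j_n},\qquad n=1,\dots,r.$$

Each station in this sequence builds up a backlog while its predecessors release theirs at full speed. The *order* of station $i$ is

$$k_i=\min\{m_1+\dots+m_d:\ m\text{ reaches }i\}\ge1,$$

with $\min\emptyset=\infty$. A single-server station with $q_i>0$ has order one. An isolated station with $s$ servers and non-integer load $\rho$ has order $s-\lfloor\rho\rfloor$, the number of big jumps in [12].

We call the network *non-critical* if $a_j(U,\kappa)\notin\{\mu_j,2\mu_j,\dots,s_j\mu_j\}$ for all $j$, all $U$, and all $\kappa$ with $\kappa_l\in\{0,\mu_l,\dots,s_l\mu_l\}$. This excludes finitely many equalities.

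**Theorem 3.2.** *Consider the waiting time at station $i$ of a non-critical generalized Jackson network, with $k=k_i<\infty$. Let $\bar F_h$ be regularly varying with index $-\alpha$, where $\alpha>k+1$. Then:*

1. $\displaystyle\sup_{t\ge0}|\mathcal R_{k,\epsilon}(t)|\le K\epsilon\log(1/\epsilon)$.
2. $\displaystyle\sup_{t\ge0}\frac1{t+1}\int_t^{2t+1}|\mathcal R_{k,\epsilon}(u)|\,du\le K\epsilon$.
3. *For every $j<k$, $\mathcal R_{j,\epsilon}(t)\to-1$ as $t\to\infty$.*

*If $k=1$, parts 2 and 3 also hold for critical networks.*

*Proof.* See Appendix B.

***Running example (continued).*** We have $a_3(\{1\})=3/2$ and $a_3(\{1,2\})=2$. The network is non-critical unless $\mu_3\in\{3/2,2\}$. The order of station 3 is one if $\mu_3<3/2$, two if $3/2\le\mu_3<2$, and infinite otherwise. Thus, for $3/2<\mu_3<2$ and $\alpha>3$, one correction captures the workload, while the waiting time at station 3 needs exactly two. ∎

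### 3.3 Infinite variance

Theorem 3.1 needs no second moment. For waiting times, the situation is different.

**Theorem 3.3.** *Consider the waiting time at a station of order one in a generalized Jackson network, critical or not. Let $x^\alpha\bar F_h(x)$ have a finite positive limit, where $1<\alpha<2$. Then*

$$e(\epsilon):=\sup_{t\ge0}\frac1{t+1}\int_t^{2t+1}|\mathcal R_{1,\epsilon}(u)|\,du\le K\epsilon^{\alpha-1}.$$

*The rate is attained. Take two single-server stations in tandem, with Poisson arrivals of rate $\lambda<1$, exponential base times of mean one, $q_1=1/2$, $q_2=1$ and $\mathbb EC>1$. At the second station, $e(\epsilon)\ge c\,\epsilon^{\alpha-1}$.*

*Proof.* See Appendix B.

## 4. Conclusions

Under the conditions above, corrected phase-type approximations are uniformly accurate in networks that have no explicit solution. One correction suffices for the workload, while the waiting time at a station requires as many corrections as there are big jumps in its cheapest overload scenario.

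We do not know whether the logarithm in Theorem 3.2 is necessary, or how far the condition $\alpha>k+1$ can be relaxed in non-critical networks. The correction terms are expectations in the phase-type network and are not given here in closed form. We have not studied the cost of evaluating them.

## Appendix A. Auxiliary results

### A.1 The workload

We call a random variable *light* if it has a finite exponential moment. Let $\mathcal F_n$ be generated by the MAP up to $T_n$ and all data of the customers up to $n$. We call $n$ a *break* if $Z_n\le T_{n+1}-T_n$. By (N3), a break remains one when service times are decreased. By (N2), the network restarts after a break.

We use the upper bound of [4, Section 2.5]. Postponing the arrivals $n+1,\dots,n+L$ to $\max(X_{[m,n]},T_{n+L})$ gives

$$Z_{n+L}\le\big(Z_n-(T_{n+L}-T_n)\big)^++\sigma_{[n+1,n+L]} \tag{3}$$

when these customers have base times. Any extra service adds at most its total to the right-hand side. The same argument and (N4) bound $\sigma_{[m,n]}$ by the sum of the base times involved.

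By (1), we can fix $L$, $K_0$ and $\delta_0>0$ such that $\mathbb E[\min(K_0,T_L)\mid J_0]>\mathbb E\sigma_{[1,L]}+\delta_0L$ in every phase. Hence, for a sufficiently small $\theta>0$, there is $r<1$ such that, for all $z\ge0$,

$$\mathbb E\Big[e^{\theta\left((z-T_{n+L}+T_n)^++\sigma_{[n+1,n+L]}+\delta_0L\right)}\,\Big|\,\mathcal F_n\Big]\le re^{\theta z}+K\mathbf 1\{z\le K_0\}. \tag{4}$$

Since the MAP can stay in its current phase, there is $p>0$ with

$$\mathbb P(T_{n+1}-T_n\ge K_0\mid\mathcal F_n)\ge p. \tag{5}$$

Number the exposed tasks consecutively by $\mathbb Z$, so that those of the customers $n\le0$ have numbers $v\le0$. For extra service times $h_v\ge0$ on these tasks, put

$$M(h)=\sup_{m\ge0}\Big(\sum_{-m<v\le m}h_v-\eta m\Big).$$

**Lemma A.1.** *There are $\eta>0$ and a light function $Y\ge1$ of the base input with the following properties.*

1. *For all $m\ge0$, the number of tasks of the customers $|n|\le m$, their total base time, and $T_{m+1}-T_{-m}$ are at most $Y+Km$.*
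2. *For every $h$ with $M(h)<\infty$, the network with service times $B_v+h_v$ has $Z_0\le Y+M(h)$.*
3. *This network has a break in each of $[-R,-1]$ and $[1,R]$, where $R=K(Y+M(h))$.*

*Proof.* Chernoff bounds give part 1 with a bound $Y_1+K_1m$, where $Y_1$ is light. Let $V_j$ be the minimal stationary solution of

$$V_{j+1}=(V_j-T_{(j+1)L}+T_{jL})^++\sigma_{[jL+1,(j+1)L]}+\delta_0L.$$

By (4), $\mathbb Ee^{\theta V_0}<\infty$. Let $N_m$ count the $j\in[0,m)$ with $V_j\le K_0$. For a large constant $K_2$, (4) shows that $e^{\theta V_m}r^{-m}K_2^{-N_m}$ is a supermartingale. Hence $N_m\ge cm$, except with a probability that is exponentially small in $m$.

Call $jL$ *good* if $T_{jL+1}-T_{jL}\ge V_j$. By (5) and Azuma's inequality, the number of good indices satisfies an estimate of the same form. By stationarity, there are $\beta\in(0,1)$ and a light $Y_2$ such that, for all $m\ge Y_2$, both $[-m,-1]$ and $[1,m]$ contain at least $\beta m$ good indices.

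Let $h(l,n]$ be the extra service of the customers in $(l,n]$, and put $M_n=\sup_{l\le n}\big(h(l,n]-\delta_0(n-l)\big)$. Iterating (3) gives $Z_{jL}\le V_j+M_{jL}$. Choose $\eta=\beta\delta_0/(2K_1)$ and put $M'=M(h)+\eta Y_1$. Then

$$h(-m-1,m]\le M'+\beta\delta_0m/2\qquad\text{for all }m\ge0 .$$

In particular $M_0\le M'$, which gives part 2.

Whenever $M_n>0$, we have $M_n=M_{n-1}+h(n-1,n]-\delta_0$. Therefore

$$\delta_0\,\#\{|n|\le m:M_n>0\}\le M_{-m-1}+h(-m-1,m]\le M'+\beta\delta_0m/2.$$

If $m>\max\big(Y_2,2M'/(\beta\delta_0)\big)$, each side of $0$ contains a good $n$ with $|n|\le m$ and $M_n=0$. Such an $n$ is a break. Take $Y=1+(1+\eta)Y_1+Y_2+V_0$. ∎

For $h_v=C_v\mathbf 1\{v\in\mathcal H\}$ and small $\epsilon$, the law of large numbers gives $M(h)<\infty$. Thus $f_t(S)$ is well defined for $S\subset\mathcal H$, and it depends only on the tasks between two breaks.

**Lemma A.2.** *Let the customers $n\ge1$ have base times, and let the earlier service times be $\mathcal F_0$-measurable with $Z_0<\infty$. If $N\ge0$ is the first break, then for $u\ge0$,*

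$$\mathbb E\big[\#\{0\le n\le N:Z_n\in(u,u+1]\}\mid\mathcal F_0\big]\le Ke^{-\theta(u-Z_0)^+}.$$

*Proof.* Work conditionally on $\mathcal F_0$. Put $g_j=\mathbb E[e^{\theta Z_{jL}};N\ge jL]$ and $\pi_j=\mathbb P(Z_{jL}\le K_0,N\ge jL)$. By (5), $p\pi_j\le\mathbb P(N=jL)$, so $\sum_j\pi_j\le1/p$. By (3) and (4), $g_{j+1}\le rg_j+K\pi_j$.

Within a block of $L$ customers, the workload grows by at most their total base time. It follows that

$$\mathbb E\sum_{n=0}^Ne^{\theta Z_n}\le Ke^{\theta Z_0}.$$

This bounds the expected count by $Ke^{-\theta(u-Z_0)}$. Applied at the first visit to $(u,u+1]$, it also bounds the count by $Ke^\theta$. ∎

### A.2 Generalized Jackson networks

Observe the network during a bounded period that begins with an empty system. Fix a small $\delta>0$. For $b\ge1$, we call the input *$b$-regular* if the following hold.

- The number of external arrivals in any interval of length $u$ is within $b+\delta u$ of $\lambda u$.
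- Any $n$ consecutive service times in list $j$ have a sum within $b+\delta n$ of $n/\mu_j$.
- Among any $n$ consecutive instructions from $l$, including $l=0$, the number pointing to $j$ is within $b+\delta n$ of $np_{lj}$.

We allow a bounded number of *exceptional* tasks, whose service times are afterwards changed arbitrarily. In Lemma A.3, the constants do not depend on $b$ or on $\delta$, provided that $\delta$ is small.

A station is *full* if all its servers are busy. Its *capacity* is $\mu_j$ times the number of servers that are not working on exceptional tasks. The services that start in an interval are consecutive in the list, at most $s_j$ services cross each end of the interval, and each ordinary service takes at most $Kb$. Comparing the work done with the work started gives, for an interval of length $u$:

- **(F1)** If the capacity is at most $\kappa_j$, the numbers of starts and of departures are at most $\kappa_ju+K(b+\delta u)$.
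- **(F2)** If the station is full and its capacity is at least $\kappa_j$, these numbers are at least $\kappa_ju-K(b+\delta u)$.

Only $O(b)$ events occur at one instant, so the end points of intervals do not matter. Below, $\kappa_l\in\{0,\mu_l,\dots,s_l\mu_l\}$.

**Lemma A.3.** *Let $a=a(U,\kappa)$, and let the following assumptions hold throughout a time interval.*

1. *Suppose that the stations in $U$ are full and every station $l$ has capacity at least $\kappa_l$. Then station $j$ receives at least $a_ju-K(b+\delta u)$ arrivals in every subinterval of length $u$.*
2. *Suppose that each $l\in U$ has capacity at most $\kappa_l$. Suppose also that each $l\notin U$ has capacity at least $\kappa_l>a_l$ and initially holds $O(b)$ customers. Then the stations outside $U$ always hold $O(b)$ customers, and station $j$ receives at most $a_ju+K(b+\delta u)$ arrivals in every subinterval of length $u$.*

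*Proof.* For part 1, let $A_j(z)$ and $D_j(z)$ count arrivals and departures in the first $z$ time units of the subinterval. Put $e=b+\delta u$ and $\beta_j=\sup_{0\le z\le u}(a_jz-A_j(z))$.

For $l\in U$, (F2) gives $D_l(z)\ge\kappa_lz-Ke$. For $l\notin U$, go back to the last time $z'\le z$ at which $l$ was not full, or to $z'=0$ if there is none. Then

$$D_l(z)\ge A_l(z')+\kappa_l(z-z')-Ke\ge\min(a_l,\kappa_l)z-\beta_l-Ke. \tag{6}$$

Regularity gives $A_j(z)\ge\lambda p_{0j}z+\sum_lp_{lj}D_l(z)-Ke$. By (2), $\beta_j\le\sum_l\beta_lp_{lj}+Ke$, and hence $\beta_j\le Ke$.

For part 2, define rates $\hat a$ by the linear equations

$$\hat a_j=\lambda p_{0j}+K\delta+\sum_{l\in U}(\kappa_l+K\delta)(p_{lj}+\delta)+\sum_{l\notin U}\hat a_l(p_{lj}+\delta).$$

For small $\delta$, the matrix $(p_{lj}+\delta)$ has spectral radius less than one and $\hat a=a+O(\delta)$. In particular, $\hat a_l<\kappa_l-K\delta$ outside $U$.

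Now let $\beta_j$ be the supremum, over subintervals, of the number of arrivals at $j$ minus $\hat a_j$ times the length. It is finite. Let $l\notin U$, and go back from a time $z$ to the last time at which $l$ was not full, or to the beginning of the interval. By (F2), the customers present at $z$ and those arriving in $(z,z+u]$ together number at most $\beta_l+Kb+\hat a_lu$. This bounds both the queue at $z$, by taking $u=0$, and the departures in $(z,z+u]$. Using (F1) on $U$, we obtain

$$\beta_j\le Kb+\sum_{l\notin U}\beta_l(p_{lj}+\delta).$$

Hence $\beta_j\le Kb$. ∎

**Lemma A.4.** *Let $\delta$ be small and $k_i<\infty$. Consider the visits to station $i$ whose service starts in the period of observation.*

1. *Let the network be non-critical, or let $k_i=1$. If fewer than $k_i$ tasks are exceptional and all of them are exposed, then every waiting time is at most $Kb$.*
2. *Let the network be non-critical. For all $t,y\ge0$, at most $K(b+y)$ of the visits that arrive in a given interval of length $t+1$ have a waiting time in $[t-y,t+y]$.*

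*Proof.* For part 1, let $m_j$ count the exceptional tasks at station $j$, and let $U$ be the set of stations reached by $m$. Then $i\notin U$. Since $a(U)$ is monotone in $U$, reaching sequences can be concatenated. Therefore $a_j(U)\le(s_j-m_j)\mu_j$ for every $j\notin U$, and non-criticality makes the inequality strict. If $k_i=1$, then $m=0$ and $U=\emptyset$, so strictness holds by assumption.

Apply Lemma A.3(2) with $\kappa_j=s_j\mu_j$ on $U$ and $\kappa_j=(s_j-m_j)\mu_j$ elsewhere. Here $a(U,\kappa)=a(U)$. The queue at $i$ is $O(b)$, and (F2) bounds the waiting times.

For part 2, cut the period at the starts and ends of the exceptional services. On each resulting interval, the capacity vector $\kappa$ is constant. We cut this interval further as follows.

Begin with $U=\{1,\dots,d\}$. We maintain the property that every $l\notin U$ has $a_l(U,\kappa)<\kappa_l$ and holds $O(b)$ customers. Put $U^-=\{j\in U:a_j(U,\kappa)<\kappa_j\}$. By uniqueness in (2), $a(U^-,\kappa)=a(U,\kappa)$. As long as the stations in $U^-$ are full, Lemma A.3(1) applies to $U^-$ and Lemma A.3(2) applies to $U$. On this piece, station $i$ therefore receives

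$$a_i(U,\kappa)u+O(b+\delta u)$$

arrivals in every subinterval of length $u$. As soon as some $j\in U^-$ is not full, remove it from $U$. Since $a(U,\kappa)$ can only decrease, the property is preserved. There are at most $d$ removals, so the total number of pieces is bounded.

If $t\le\max(1,2y)$, the assertion follows from (F1) and regularity. Otherwise, it suffices to consider arrivals in an interval of length $t/2$. Take two of the visits in question, with numbers $n<n'$, whose arrivals lie inside a common piece and whose starts lie inside a common piece. Let $u$ be the time between the arrivals and $u'$ the time between the starts. Then $|u-u'|\le2y$.

Visit $n'$ has arrived when visit $n$ starts, so the station is full between the two starts. Hence

$$n'-n=a_iu+O(b+\delta u)=\kappa_iu'+O(b+\delta u'),$$

where $a_i$ belongs to the first piece and $\kappa_i$ to the second. We have $\kappa_i>0$, since services start inside that piece. Non-criticality gives $|a_i-\kappa_i|\ge c$. For small $\delta$, it follows that $u$, and then $n'-n$, is at most $K(b+y)$. Summing over the pairs of pieces completes the proof. ∎

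For $y\ge0$, let $\mathcal H^y=\{v\in\mathcal H:C_v\le y\}$. Let $b_y(n)$ be the least $b\ge1$ for which the input of the customers $-n,\dots,n$ is $b$-regular on $[T_{-n},T_n]$, for every choice of service times between the envelopes

$$B_v\mathbf 1\{v\notin\mathcal H\}\qquad\text{and}\qquad B_v+C_v\mathbf 1\{v\in\mathcal H^y\}.$$

Write $M^y=M(h)$ for $h_v=C_v\mathbf 1\{v\in\mathcal H^y\}$.

**Lemma A.5.** *For fixed $\delta$ and small $\epsilon$, uniformly in $y\ge0$, $n\ge1$ and $b\ge1$,*

$$\mathbb P(M^y>b)\le e^{-b/(1+y)},\qquad\mathbb P(b_y(n)>b)\le K(1+n/b)\,e^{-cb/(1+y)}.$$

*Proof.* Since $e^z\le1+2z$ on $[0,1]$, we have $\mathbb Ee^{h_v/(1+y)}\le e^{2\epsilon\mathbb EC/(1+y)}$. The maximal inequality for exponential supermartingales gives the first bound.

The same argument controls the sums of the $h_v$ along a list, from a fixed starting point and for all lengths. The remaining sums and the MAP counts are light-tailed, with rates within $\delta/2$ of the nominal ones. For a fixed starting point, the probability that a requirement fails with tolerance $b/2$ is thus at most $Ke^{-cb/(1+y)}$.

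All these sums have non-negative terms. By enlarging or shrinking an interval, it therefore suffices to take starting points on a grid with mesh of order $b$. Except with probability $Ke^{-cb}$, the lists and the period have length at most $K(n+b)$. A union bound finishes the proof. ∎

**Lemma A.6.** *Let $k=k_i<\infty$, and let $\bar F_h$ be regularly varying with index $-\alpha<-1$. Then the waiting time at station $i$ satisfies $\varphi_\epsilon(t)\ge c\,(\epsilon\bar F_e(t))^k$ for all $t\ge0$.*

*Proof.* By monotonicity, it suffices to treat $t\ge t_0$, with $t_0$ independent of $\epsilon$. Let $m$ attain $k_i$ and reach $i$ along $j_1,\dots,j_r$. Minimality gives $m_j\le s_j$.

By Lemma A.1(2), and since interarrival times are unbounded, customer 1 finds the network empty with probability at least $c$. From then on, we run $r$ stages of deterministic lengths. We reveal each service time when it starts and each instruction when it is used. At the beginning of a stage, the unused entries are i.i.d. and the MAP restarts from its current phase.

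Consider the stage of station $j$, and let $U$ be the set of its predecessors in the sequence. Our induction hypothesis has two parts:

- the input revealed so far is $K\delta t$-regular, apart from exceptional tasks that have been completed;
- each station in $U$ holds at least $n_0$ customers, where $n_0$ is a fixed multiple of $t$.

Put $T=n_0/(4\max_ls_l\mu_l)$. Let $\kappa_j=(s_j-m_j)\mu_j$, and let $\kappa_l=s_l\mu_l$ for $l\ne j$. Then $a':=a_j(U,\kappa)>\kappa_j$. Otherwise $a(U,\kappa)$ would solve the equations for $a(U)$, contradicting $a_j(U)>\kappa_j$.

Choose $\omega>0$ small, and then $\delta$ much smaller. Consider the following event.

- Of the next $\lfloor\omega T\rfloor$ tasks in list $j$, $m_j$ are heavy with sizes in $[T,(1+\omega)T]$.
- With these exceptions, the arrivals in the next $2T$ time units and the next $KT$ service times and instructions of every list are $\delta t$-regular.

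For given positions of the exceptions, the second requirement has conditional probability at least $1/2$ when $\epsilon$ is small and $t$ is large. This is the law of large numbers, which is uniform in $\epsilon$ because the service times are uniformly integrable. Different positions give disjoint events, since regular service times are smaller than $T$. By regular variation, the event has probability at least $c(\epsilon t\bar F_h(t))^{m_j}$.

On this event, (F1) shows that each station in $U$ keeps at least $n_0/3$ customers for $2T$ time units. By Lemma A.3(1), station $j$ receives at least $a'u-K\delta t$ arrivals in the first $u\le2T$ time units. Until the last exceptional task starts, its capacity is at least $\mu_j$. The argument for (6) then shows that all exceptional tasks start by time $K\omega T$.

They block $m_j$ servers during $[K\omega T,T]$ and are completed by time $(1+K\omega)T\le2T$, where we end the stage. By (F1), station $j$ then holds at least

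$$(a'-\kappa_j-K\omega)T\ge(a'-\kappa_j)T/2$$

customers. Thus the hypothesis for the next stage holds, with a smaller multiple of $t$, with conditional probability at least $c(\epsilon t\bar F_h(t))^{m_j}$. This hypothesis involves only revealed input, so the probabilities multiply.

Choose the first multiple so large that station $i$ finally holds at least $4s_i\mu_it$ customers. If the input is regular for $t$ more time units, (F1) shows that at least $ct$ of them wait longer than $t$. Their tasks belong to the customers $1,\dots,\lceil Kt\rceil$. By stationarity,

$$Kt\,\varphi_\epsilon(t)\ge ct\,(\epsilon t\bar F_h(t))^k .$$

By Karamata's theorem [7], $t\bar F_h(t)$ has the order of $\bar F_e(t)$. ∎

## Appendix B. Proofs

### Proof of Proposition 2.1

Feed the network with the customers $m,\dots,n$. In their routes, the number of instructions pointing to station $j$, including entrance instructions, equals the length of list $j$. Hence no list is overrun.

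Suppose that some entry is unused when the network has emptied. Take the first such entry in the order of the routes, say the $r$th of list $j$. All preceding instructions were used, and $r$ of them point to $j$. This is a contradiction. The customers therefore use exactly the entries of their routes. This gives (N2). It also shows that a task of customer $l$ cannot start before $T_l$, and (N4) follows.

The epochs of the network satisfy three relations:

- The arrival epochs at $j$ are the order statistics of the external and departure epochs that are routed to $j$.
- The $r$th start is the maximum of the $r$th arrival and, if $r>s_j$, the $(r-s_j)$th departure.
- The departures are the order statistics of the completion epochs, each of which is a start plus a service time.

Iterate these relations, starting from $+\infty$. The iterates stay above the true epochs. Since service times are positive, induction in chronological order shows that they reach the true epochs in finitely many steps. Every step is monotone and commutes with time shifts. This gives (N1) and monotonicity in the service times.

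The start of a task does not depend on its own service time. We may therefore treat its completion epoch as an external input to the iteration. Increasing that input by $y$ delays every epoch by an amount in $[0,y]$. This proves (N3) and the assertion on waiting times.

For (1), feed the base network with equally spaced arrivals at a rate $\lambda'>\lambda$ for which all stations remain underloaded. By the law of large numbers, the input of the first $n$ customers is almost surely $b_n$-regular with $b_n=o(n)$. By Lemma A.3(2) with $U=\emptyset$, there are $O(b_n)$ customers present at the last arrival. The numbers $N_j$ of remaining departures satisfy $N_j\le Kb_n+\sum_lN_l(p_{lj}+\delta)$. They are thus $O(b_n)$, and so is the remaining work. Hence $\sigma_{[1,n]}\le n/\lambda'+o(n)$, and uniform integrability gives (1). ∎

### Proof of Theorem 3.1

Let $v$ be an exposed task of customer $0$. Put $\mathcal H_{<v}=\{u\in\mathcal H:u<v\}$ and

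$$M_v=\sup_{m\ge0}\Big(\sum_{u=v-m}^{v-1}C_u\mathbf 1\{u\in\mathcal H\}-\eta m\Big).$$

Given the base input, $M_v$ is stochastically smaller than the workload of an M/G/1 queue with arrival rate $-\log(1-\epsilon)$, service time distribution $F_h$ and speed $\eta$. Let $C^e_0,C^e_1,\dots$ be independent with distribution $F_e$. For non-decreasing $g\ge0$, the Pollaczek–Khinchine formula gives

$$\mathbb E[g(M_v);M_v>0\mid\text{base input}]\le\sum_{j\ge1}(K\epsilon)^j\,\mathbb Eg(C^e_1+\dots+C^e_j). \tag{7}$$

*One replacement.* For $S=\emptyset$ or $S=\mathcal H_{<v}$, define

$$\Gamma_v(S)=\sum_{n\ge0}\big(\mathbf 1\{Z_n(S\cup\{v\})>t\}-\mathbf 1\{Z_n(S)>t\}\big).$$

By (N3), the two networks are ordered, so all terms have the same sign. They coincide after the first break of the larger network. A term is non-zero only if the larger workload lies in $(t,t+B_v+C_v]$. By Lemma A.1, this workload starts at or below $Y+M_v+C_v$, and $B_v+1\le2Y$.

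Let $E$ be an independent exponential variable with rate $\theta$. Summing Lemma A.2 over unit intervals gives

$$\mathbb E\big[|\Gamma_v(S)|\mid\mathcal F_0\big]\le K\,\mathbb E\big[\min\{C_v+2Y,\ (Y+M_v+C_v+E-t)^+\}\mid\mathcal F_0\big].$$

For every real $z$ and $y\ge0$, we have $\mathbb E\min\{C+y,(C-z)^+\}\le(\mathbb EC+y)\,\mathbb P(C_0^e>z)$. We can therefore integrate out $C_v$. For an event $\mathcal A$ that is determined by the base input up to customer $0$ and the tasks before $v$, we obtain

$$\mathbb E\big[|\Gamma_v(S)|;\mathcal A\big]\le K\,\mathbb E\big[Y;\ \mathcal A,\ Y+M_v+E+C_0^e>t\big]. \tag{8}$$

When we sum over $v$, we use that customer $0$ has at most $Y$ tasks.

*The expansion.* Add the heavy tasks one at a time, in the order of their numbers. By Lemma A.1(3), only finitely many steps affect $Z_0$. Each task is heavy independently with probability $\epsilon$. Stationarity therefore gives

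$$\varphi_\epsilon(t)=\Theta_0(t)+\epsilon\,\mathbb E\sum_v\Gamma_v(\mathcal H_{<v}),\qquad\Theta_1(t)=\mathbb E\sum_v\Gamma_v(\emptyset),$$

where $v$ runs over the exposed tasks of customer $0$. Absolute convergence follows from (8).

Consider the network with service times $B_u+C_u\mathbf 1\{u\in\mathcal H_{<v}\}$. Let $\mathcal A_v$ be the event that a task of $\mathcal H_{<v}$ comes after its last negative break. Outside $\mathcal A_v$, we have $\Gamma_v(\mathcal H_{<v})=\Gamma_v(\emptyset)$. On $\mathcal A_v\cap\{M_v=0\}$, Lemma A.1 shows that one of the $KY$ exposed tasks preceding $v$ is heavy. Given the base input, this has probability at most $K\epsilon Y$. On $\{M_v>0\}$ we use (7). With (8), this yields

$$|\varphi_\epsilon(t)-\widehat\varphi_{1,\epsilon}(t)|\le K\epsilon\sum_{j\ge1}(K\epsilon)^j\,\mathbb E\big[Y^3;\ Y+E+C_0^e+\dots+C_j^e>t\big].$$

The right-hand side is always $O(\epsilon^2)$.

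Now let $F_e$ be subexponential. It is then long-tailed, so $\mathbb E[Y^3;Y+E>z]\le K\,\mathbb P(C^e_0>z)$ for all $z$. Kesten's bound [13] states that the $n$-fold convolution of $F_e$ has tail at most $K2^n\bar F_e$. The $j$th expectation is thus at most $K2^j\bar F_e(t)$, and the error is at most $K\epsilon^2\bar F_e(t)$.

*The lower bound.* If $K$ is large, then with probability close to one the customer of every exposed task $v\le0$ arrived after time $-K(1+|v|)$. By (N4), $Z_0>t$ as soon as one of these tasks is heavy with $C_v>t+K(1+|v|)$. The conditional probability of this is at least

$$1-\exp\Big(-\epsilon\sum_{m\ge1}\bar F_h(t+Km)\Big)\ge c\,\epsilon\bar F_e(t+K)\ge c\,\epsilon\bar F_e(t).$$

This completes the proof. ∎

### Proof of Theorem 3.2

*The remainder.* Order the exposed tasks by $C_v$, breaking ties by their numbers. Let $\mathcal H_{\prec I}$ be the set of heavy tasks that are smaller than all members of $I$. Möbius inversion gives $f_t(\mathcal H)=\sum_{I\subset\mathcal H}\Delta_If_t(\emptyset)$, with finitely many non-zero terms. Grouping the sets with at least $k$ members by their $k$ largest members gives

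$$f_t(\mathcal H)=\sum_{I\subset\mathcal H,\,|I|<k}\Delta_If_t(\emptyset)+\sum_{I\subset\mathcal H,\,|I|=k}\Delta_If_t(\mathcal H_{\prec I}).$$

The summands do not depend on whether the tasks in $I$ are heavy. Subject to absolute convergence, which we check below,

$$\varphi_\epsilon(t)-\widehat\varphi_{k,\epsilon}(t)=\epsilon^k\,\mathbb E\sum_{|I|=k}\big(\Delta_If_t(\mathcal H_{\prec I})-\Delta_If_t(\emptyset)\big). \tag{9}$$

List $I$ as $v_1,\dots,v_k$ in decreasing order. By stationarity, we may let $v_1$ belong to customer $0$ and sum over all observed tasks $w$ at station $i$.

Condition on the sizes $x_1\ge\dots\ge x_k$, and put $y=x_k$, $\ell_j=1+x_j$ and $t'=1+t$. Below, $\int$ denotes integration over these ordered sizes with respect to $F_h^{\otimes k}$, and constants do not depend on the sizes. After resampling the data of the tasks in $I$, we may regard $\mathcal H_{\prec I}$ as a subset of an unconditioned $\mathcal H^y$.

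*Localization.* Put $R=\lceil K(Y+M^y+k\ell_1)\rceil$, which does not depend on the positions of $I$. By Lemma A.1, all networks in a summand of (9) have common breaks in $[-R,-1]$ and $[1,R]$. The summand vanishes unless $I$ and $w$ lie between these breaks. This leaves at most $KYR^{k-1}$ choices for $I$ and $KR$ choices for $w$. By Lemma A.5,

$$\mathbb P(R>z)\le Ke^{-cz/\ell_1}. \tag{10}$$

The same argument applies to sets of $j\le k$ tasks. It bounds the expected absolute sums by a multiple of $\mathbb E(1+C)^j<\infty$. This justifies the definition of $\Theta_j$ and the identity (9).

Let $\Sigma$ be the sum of $1+B_u+C_u$ over the tasks $u\in\mathcal H^y$ of the customers $|n|\le R$. If the summand for $(I,w)$ is non-zero, then for some $I'\subset I$ exactly one of $W_w(I')$ and $W_w(I'\cup\mathcal H_{\prec I})$ exceeds $t$. By Proposition 2.1, this requires

$$\Sigma>0\qquad\text{and}\qquad|W_w(I')-t|\le\Sigma. \tag{11}$$

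Write $b_y=b_y(R+1)$. Apart from $v_1,\dots,v_{k-1}$, both networks have $K(b_y+\ell_k)$-regular input between the breaks. By Lemma A.4(1), the event

$$\mathcal E=\{K(b_y+\ell_k)>t\}$$

must also occur.

Split according to the value of $\lceil R/\ell_1\rceil$, and bound the probability of each intersection by the geometric mean of the bounds in (10) and Lemma A.5. This gives, for $b\ge1$,

$$\mathbb P(b_y>b)\le K(1+\ell_1/b)e^{-cb/\ell_k},\qquad\mathbb P(b_0>b)\le K\ell_1e^{-cb}, \tag{12}$$

where $b_0=b_0(R+1)$. Fix $0<\zeta<\min(1/4,\alpha-k-1)$. Since $\mathbb P(\mathcal E)^{1/4}\le\mathbb P(\mathcal E)^\zeta$, we have

$$\mathbb P(\mathcal E)^{1/4}\le K(1+\ell_1/t')^\zeta e^{-ct/\ell_k}. \tag{13}$$

*Counting the affected visits.* The network for $I'$ has $b_0$-regular input with at most $k$ exceptions, and the period between the breaks has length at most $KR$. By Lemma A.4(2), the number of $w$ that satisfy (11) is at most

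$$K(1+R/t')(b_0+\Sigma)\mathbf 1\{\Sigma>0\}.$$

Put $\Pi=YR^{k-1}(1+R/t')$. Since $\Sigma>0$ implies $\Sigma\ge1$, we obtain, for every $\Lambda\ge1$,

$$|\varphi_\epsilon(t)-\widehat\varphi_{k,\epsilon}(t)|\le K\epsilon^k\int\mathbb E\big[\Pi\,\big(\Lambda\Sigma+(b_0-\Lambda)^+\big);\mathcal E\big]. \tag{14}$$

To estimate the term with $\Sigma$, write it as a sum over $u$ and condition on $u$ being heavy, which has probability $\epsilon$. Making one more task heavy, with size at most $y$, increases $R$ and $b_y+\ell_k$ by at most constant factors. Integrating over its size replaces $C_u$ by at most $\mathbb EC$. By Lemma A.1(1), the resulting sum over $u$ is at most $KR$. Hölder's inequality, (10) and (13) now give

$$\mathbb E[\Pi\Sigma;\mathcal E]\le K\epsilon\Psi,\qquad\text{where}\quad\Psi=\ell_1^k(1+\ell_1/t')^{1+\zeta}e^{-ct/\ell_k}. \tag{15}$$

Take $\Lambda$ to be a large multiple of $\log(1/\epsilon)$. By (12), $\|(b_0-\Lambda)^+\|_2\le K\epsilon\ell_1$. Hölder's inequality with exponents $4,2,4$ then bounds the second term in (14) by $K\epsilon\Psi$ as well.

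*Integration over the sizes.* Consider the region $2^n\le\ell_k<2^{n+1}$, on which every $\ell_j$ is at least $2^n$. Since $\alpha>k+1+\zeta$, Karamata's theorem bounds its contribution to $\int\Psi$ by

$$K\big(2^n\bar F_h(2^n)\big)^k(1+2^n/t')^{1+\zeta}e^{-ct2^{-n}}.$$

Compare this with $(t'\bar F_h(t'))^k$ by Potter's bounds [7]. For $2^n\le t'$, the exponential factor makes the ratios summable. For $2^n>t'$, they decrease geometrically because $k(\alpha-1)>1+\zeta$. Hence $\int\Psi\le K\bar F_e(t)^k$, and

$$|\varphi_\epsilon(t)-\widehat\varphi_{k,\epsilon}(t)|\le K\epsilon^{k+1}\log(1/\epsilon)\,\bar F_e(t)^k.$$

Together with Lemma A.6, this proves part 1.

For part 2, average over the levels $u\in[t,2t+1]$ before counting. For each $w$, the fraction of levels at which (11) holds is at most $\min(1,2\Sigma/t')$. The event $\mathcal E$ at level $u$ is contained in the one at level $t$. Therefore

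$$\frac1{t'}\int_t^{2t+1}|\varphi_\epsilon(u)-\widehat\varphi_{k,\epsilon}(u)|\,du\le K\epsilon^k\int\mathbb E\big[YR^k\min(1,\Sigma/t');\mathcal E\big]. \tag{16}$$

By (15), this is at most $K\epsilon^{k+1}\bar F_e(t)^k$. Lemma A.6 and $\bar F_e(2t+1)\ge c\bar F_e(t)$ give part 2.

For part 3, let $j<k$. The networks in $\Theta_j$ have $b_0$-regular input with fewer than $k$ exceptions. By Lemma A.4(1), their terms vanish unless $Kb_0>t$. Localization, (12) and the Cauchy–Schwarz inequality give $|\Theta_j(t)|\le Ke^{-ct}\,\mathbb E(1+C)^{j+1}$. By Lemma A.6, this is negligible compared with $\varphi_\epsilon(t)$.

Parts 2 and 3 do not use Lemma A.4(2). They therefore hold for critical networks when $k=1$. ∎

### Proof of Theorem 3.3

For $k=1$, the derivation of (16) needs only $\mathbb EC<\infty$ and does not use non-criticality. Dropping $\mathcal E$, the argument for (15) gives $\mathbb E[YR\Sigma]\le K\epsilon\ell_1^2$, while $\mathbb E[YR]\le K\ell_1$. The right-hand side of (16) is thus at most

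$$K\epsilon\int(1+x)\min\Big(1,\frac{\epsilon(1+x)}{t'}\Big)F_h(dx)\le K\epsilon\,(t'/\epsilon)^{1-\alpha}.$$

Lemma A.6 gives the upper bound.

In the tandem queue, the mean service times are $g_j=1+\epsilon q_j(\mathbb EC-1)$, so $g_1<g_2<1/\lambda$. The service time tails are asymptotic to $\epsilon q_j\bar F_h$. For a slower second station, the tandem asymptotics of Baccelli and Foss [4, Section 6.1.2] state that, as $t\to\infty$,

$$\varphi_\epsilon(t)\sim\frac{\epsilon\,\mathbb EC}{1/\lambda-g_2}\Big(q_2\bar F_e(t)+q_1\bar F_e\Big(t\,\frac{1/\lambda-g_1}{g_2-g_1}\Big)\Big).$$

Thus $\varphi_\epsilon(t)\sim\epsilon\gamma(\epsilon)\bar F_e(t)$. Since $g_2-g_1$ is proportional to $\epsilon$ and $\alpha<2$, we have

$$\gamma(\epsilon)=\gamma_0+\gamma_1\epsilon^{\alpha-1}(1+o(1))\qquad\text{with }\gamma_0,\gamma_1>0.$$

Let $\vartheta(t)$ be the average of $\Theta_1/\bar F_e$ over $[t,2t+1]$. It does not depend on $\epsilon$. Since $\Theta_0$ decays exponentially,

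$$\limsup_{t\to\infty}\Big|\frac{\vartheta(t)}{\gamma(\epsilon)}-1\Big|\le e(\epsilon).$$

By the upper bound, $e(\epsilon)\to0$ as $\epsilon\to0$, and so $\vartheta(t)\to\gamma_0$. Consequently, $e(\epsilon)\ge|\gamma_0/\gamma(\epsilon)-1|\ge c\,\epsilon^{\alpha-1}$. ∎
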